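# How Much Does Quality Matter? Sharp Regret Bounds for Informed Thompson Sampling

Claude

*Autonomous unpublished manuscript*

## Abstract

Demonstrations from a competent expert reduce the regret of Thompson sampling (TS). We ask for the exact size of this reduction in the Gaussian bandit model of Hao et al. (2023a), where an expert with deliberateness $\beta$ and knowledgeability $\lambda$ supplies $N$ demonstrations. Existing bounds for informed TS grow at least like $\sqrt T$ in the horizon $T$. We prove a polylogarithmic bound with universal constants for all parameter values. We then show that, up to factors depending only on the number of arms, the regret has exact order $\min\{T\rho,\log^2(e+T\rho)\}$. Here $\rho$ is the sum of $1/(N+\min\{\lambda^2,N\beta^2\})$ and the probability that the best arm is never demonstrated. This holds uniformly in $T,N,\beta,\lambda$, apart from one window of parameters in which the factors also depend on $\beta/\lambda$. It follows that informed TS is order-optimal when the expert is moderately deliberate, and that a more deliberate expert can increase its regret by an unbounded factor.

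## 1. Introduction

An agent that is pretrained on demonstrations and then learns by interaction should need less exploration than one that starts from nothing. How much less depends on who produced the demonstrations. Hao et al. (2023a) made this question precise for $K$-armed Gaussian bandits. They described the expert by two competence parameters and studied *informed* TS (iTS), which conditions its prior on the demonstrations.

Their main theorem bounds the Bayesian regret of iTS, for $K\ge\log_2T$, by
$$\sqrt{Tf_2\big(\log f_2+f_1\log(K/f_1)\big)}+2\sqrt{2\log K}\,(Tf_1+2).\tag{1}$$
Here $f_1$ bounds the probability that the best arm is never demonstrated, and $f_2$ bounds the expected number of demonstrated arms. For fixed $K,N,\beta,\lambda$, their $f_1$ tends to one as $T\to\infty$, so (1) is eventually linear in $T$. No lower bound accompanies it. We analyze the same algorithm in the same model.

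**Contributions.** We obtain three results.

(i) We give a regret decomposition for TS that holds for any prior and any offline data. For the Gaussian prior it yields a polylogarithmic bound with no restriction on the parameters (Theorem 4.5). Its leading term is $\sqrt{\log K}\log^2(1+T\varepsilon/K)$, where $\varepsilon$ is the probability of misidentifying the best arm offline.

(ii) For fixed $K$ we determine the order of the regret of iTS jointly in $T,N,\beta,\lambda$ (Theorem 4.9). The constants are uniform unless $\lambda<\sqrt N$ and $1<\beta/\lambda<\log N$.

(iii) We prove a finite-time lower bound for all policies (Theorem 5.1). It identifies a regime in which iTS is order-optimal at every horizon. We also exhibit a regime in which plain imitation beats iTS by an unbounded factor.

**Related Work.** The analysis behind (1) was carried over to preference data by Agnihotri et al. (2024). Jarne Ornia et al. (2025) and Shufaro et al. (2026) bound the regret through the entropy of the best arm that remains after conditioning on side information, following Russo and Van Roy (2016). Hao et al. (2023b) and Tang et al. (2023) work with the offline error probability $\varepsilon$ in Markov decision processes, and the latter obtain regret $O(1)+\tilde O(\sqrt{\varepsilon T})$. All of these bounds grow at least like $\sqrt T$. From the last two papers we borrow the observation that TS can err only if the truth or the posterior sample disagrees with an offline estimate.

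Without demonstrations, Lai (1987) established asymptotic Bayesian regret of order $\log^2T$. Atsidakou et al. (2023) proved finite-time bounds of this order for UCB algorithms under conjugate priors. We follow both in integrating gap-dependent bounds over the prior. Their finite-time results do not cover iTS, whose prior is correlated and non-conjugate.

That a less rational demonstrator can be more informative is known in reward learning (Chan et al., 2021). Chen (2026) separates warm-started TS from information-directed sampling on a constructed instance. Section 5 gives exact regret orders for related effects in the present model.

## 2. Problem Setting

There are $K\ge2$ arms with mean rewards $\theta\sim\mathcal N(0,I_K)$. For $x\in\mathbb R^K$, let $a^*(x)$ be the index of the largest coordinate, with a fixed tie-breaking rule, and let $\Delta_a(x)=\max_bx_b-x_a$. Write $A^*=a^*(\theta)$ and $\Delta_a=\Delta_a(\theta)$.

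The agent first receives an offline dataset $\mathcal D_0$. In round $t$ it plays $A_t$ and observes $\theta_{A_t}$ plus independent standard Gaussian noise. Let $\mathcal D_t$ denote all data available before round $t$. The Bayesian regret of a policy $\pi$ is
$$\mathfrak{BR}_T(\pi)=\mathbb E\sum_{t=1}^T\Delta_{A_t}.$$

We set $L=\sqrt{\log K}$ and write $\varphi,\Phi$ for the standard normal density and distribution function. The symbols $\lesssim,\gtrsim,\asymp$ hide universal constants, and a subscript $K$ allows dependence on $K$. Our rates use
$$\psi(x)=\int_0^x\frac{\log(1+y)}y\,dy\;\asymp\;\min\{x,\log^2(e+x)\}.$$
This function is increasing and concave with $\psi(0)=0$. It is therefore subadditive, and $\psi(Cx)\le C\psi(x)$ for $C\ge1$. The map $y\mapsto\psi(e^y)$ is convex.

### 2.1 Competence

We use the expert of Hao et al. (2023a). It has deliberateness $\beta\in(0,\infty)$ and knowledgeability $\lambda\in(0,\infty]$. It perceives $\vartheta=\theta+\xi$, where $\xi=Z/\lambda$ and $Z\sim\mathcal N(0,I_K)$ is independent of $\theta$. Given $\vartheta$, it draws $N\ge1$ independent actions from
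$$\phi_a(\vartheta)=\frac{e^{\beta\vartheta_a}}{\sum_be^{\beta\vartheta_b}}.$$
The dataset $\mathcal D_0$ holds these actions and their noisy rewards. Let $N_a$ count the demonstrations of arm $a$, and let $\mathcal U_A=\{a:N_a\ge1\}$. Define
$$N_{\rm eff}=N+\min\{\lambda^2,N\beta^2\},\qquad q=\mathbb P(A^*\notin\mathcal U_A),\qquad\rho=\frac1{N_{\rm eff}}+q.$$
The two terms of $N_{\rm eff}$ measure the information in the offline rewards and in the offline actions.

## 3. Informed Thompson Sampling

In round $t$, iTS draws $\tilde\theta_t$ from the exact posterior $\mathbb P(\theta\in\cdot\mid\mathcal D_t)$ and plays $A_t=a^*(\tilde\theta_t)$. The posterior density is proportional to the product of the prior, the Gaussian reward likelihoods, and the action likelihood
$$\mathbb E_Z\prod_a\phi_a(\theta+Z/\lambda)^{N_a}.$$
We abbreviate the regret of iTS by $\mathfrak{BR}_T$. As in Russo and Van Roy (2014), we use the fact that $\theta$ and $\tilde\theta_t$ are independent and identically distributed given $\mathcal D_t$.

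## 4. A Multi-Scale Analysis

### 4.1 Why Existing Analyses Stop at $\sqrt T$

The bounds discussed above apply the Cauchy–Schwarz inequality across rounds. This step is tight when the gaps have the worst size for the horizon, but such gaps are rare under a Gaussian prior. A gap-dependent analysis avoids the loss. For TS, however, it normally requires showing that the best arm is sampled often enough, which relies on explicit control of the posterior.

There is a second loss. A single error probability treats all offline mistakes alike, although confusing two nearly tied arms costs little. We address the first problem by symmetry and the second by measuring offline information separately at each gap size.

### 4.2 A Symmetrized Regret Decomposition

In this subsection $(\theta,\mathcal D_0)$ may have any joint law with $\theta$ integrable. The following definition refines the informative sets of Hao et al. (2023a).

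**Definition 4.1.** A set of arms $\mathcal U$ *fits* $x\in\mathbb R^K$ at scale $u>0$ if $a^*(x)\in\mathcal U$ and $\Delta_a(x)\le u/2$ for all $a\in\mathcal U$. A $\mathcal D_0$-measurable set is *$(u,\varepsilon)$-informative* if it fails to fit $\theta$ at scale $u$ with probability at most $\varepsilon$.

Define the two-sided gap and the overestimate of the played arm by
$$G_t=\Delta_{A_t}(\theta)+\Delta_{A^*}(\tilde\theta_t),\qquad X_t=\tilde\theta_{t,A_t}-\theta_{A_t}.$$
For $u>0$, let $S_u(x)=\{a\ne a^*(x):\Delta_a(x)\le2u\}$ and
$$g(u)=\max_{t\le T}\mathbb P(G_t>u),\qquad M(u)=\sum_{t=1}^T\mathbb P(u<G_t\le2u,\ X_t>u/2).$$

**Lemma 4.2.** $\mathfrak{BR}_T\le2\int_0^\infty M(u)\,du$.

Thus only rounds in which the played arm is overestimated need to be counted. These rounds correct themselves, because the agent observes that arm.

**Lemma 4.3.** Suppose that a $(u,\varepsilon)$-informative set exists and that $\mathbb E|S_u(\theta)|\le m$ with $m>0$. Then $g(u)\le2\varepsilon$ and
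$$M(u)\le2m+\frac{64m}{u^2}\Big(3+\log\Big(1+\frac{KTu^2\varepsilon}m\Big)\Big).$$

Both proofs are in Appendix A. Since also $M(u)\le Tg(u)$, the lemmas give the following theorem.

**Theorem 4.4.** Let $\varepsilon(u)$ and $m(u)$ be measurable functions that satisfy the hypotheses of Lemma 4.3 at every scale. Then $g\le2\varepsilon$ and
$$\mathfrak{BR}_T\lesssim\int_0^\infty\min\Big\{Tg(u),\ m(u)+\frac{m(u)}{u^2}\log\Big(e+\frac{KTu^2\varepsilon(u)}{m(u)}\Big)\Big\}\,du.\tag{2}$$

### 4.3 Competence-Dependent Regret Bounds for Informed TS

We return to the Gaussian prior. A guess of the best arm gives a singleton that is informative at every scale, and this already removes the $\sqrt T$.

**Theorem 4.5.** Let $\theta\sim\mathcal N(0,I_K)$ and let $\mathcal D_0$ be arbitrary. Suppose that some $\mathcal D_0$-measurable arm differs from $A^*$ with probability at most $\varepsilon\in(0,1]$. Then
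$$\mathfrak{BR}_T\lesssim\min\{T\varepsilon,K\}\sqrt{\log\frac K\varepsilon}+\frac KL\log\Big(1+\frac{T\varepsilon}K\Big)+L\log^2\Big(1+\frac{T\varepsilon}K\Big).$$

The next lemma supplies $\varepsilon$ in terms of competence.

**Lemma 4.6.** Let $\hat A$ be a most frequently demonstrated arm. Put $\omega=1$ if $\beta\ge4L$, and $\omega=K$ otherwise. Then
$$\mathbb P(\hat A\ne A^*)\lesssim L\Big(\frac1\lambda+\frac\omega{\beta\sqrt N}\Big).$$

The proofs are in Appendices B and C. To find the exact order, we let the informative set vary with the scale. The offline actions and the offline rewards resolve gaps down to
$$s=\frac1{\min\{\lambda,\beta\sqrt N\}}\qquad\text{and}\qquad r=\frac{e^{6\beta^2/\lambda^2}}{\sqrt N},$$
respectively, in the following sense.

**Lemma 4.7.** Let $\tau\in\{s,r\}$ and $u>0$. There is a $\mathcal D_0$-measurable set $\mathcal U$ with
$$\mathbb P(A^*\in\mathcal U_A,\ \mathcal U\text{ does not fit }\theta\text{ at scale }u)\lesssim_K\tau\min\{1,\tau^2/u^2\}.$$
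Moreover, $q\lesssim_Ke^{18\beta^2/\lambda^2}N^{-3}$.

The proof is in Appendix D. It remains to study the event that the best arm is never demonstrated. Define
$$F(x)=\mathbb E\big[(1+e^{\beta(x+\xi_1-\xi_2)})^{-N}\big],\qquad\kappa=\int_0^1F(x)\,dx.$$
In a two-armed problem, $F(x)$ is the probability that the expert never picks an arm that leads by $x$. We distinguish three regimes according to which of $\beta,\sqrt N,\lambda$ is smallest.

| Regime | Condition | Order of $\rho$ |
|---|---|---|
| I | $\beta\le\min\{\lambda,\sqrt N\}$ | $1/N_{\rm eff}$ |
| II | $\sqrt N\le\min\{\beta,\lambda\}$ | $1/N_{\rm eff}+\kappa$ |
| III | $\lambda\le\min\{\beta,\sqrt N\}$ and $\beta\ge\lambda\log N$ | $\kappa\asymp1/(1+\lambda)$ |

**Lemma 4.8.** The last column of the table holds up to factors depending only on $K$. In Regimes II and III, $g(u)\lesssim_K\rho e^{-u/4}$ for $u\ge1$.

The proof is in Appendix E. These lemmas, Theorem 4.4 and the lower bounds of Section 5 yield our main result.

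**Theorem 4.9.** In Regimes I, II and III, for every $T\ge1$,
$$\boxed{\ \mathfrak{BR}_T\asymp_K\psi\Big(\frac T{N_{\rm eff}}+Tq\Big).\ }$$
The remaining parameters satisfy $\lambda<\sqrt N$ and $1<\beta/\lambda<\log N$. For these,
$$\psi(T/N)\lesssim_K\mathfrak{BR}_T\lesssim_K\psi\big(e^{12\beta^2/\lambda^2}\,T/N\big).$$

The proof is in Appendix F. In Regimes I–III, the regret grows at rate $\rho$ until time $1/\rho$ and like $\log^2(T\rho)$ afterwards. The quantity $Tq$, which (1) bounds by $Tf_1$ and pays for linearly, costs only its squared logarithm.

**Remark 4.10.** For $\lambda=\infty$, Regimes I and II cover all $N$ and $\beta$. Since $e^{y/2}\le(1+e^y)/2\le e^y$ for $y\ge0$, we have $\kappa\asymp2^{-N}/(N\beta)$ in Regime II. Hence, for all $T,N,\beta$,
$$\mathfrak{BR}_T\asymp_K\psi\Big(\frac T{N(1+\beta)^2}+\frac{T\,2^{-N}}{N(1+\beta)}\Big).$$

## 5. Lower Bounds and the Role of Competence

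The first term of $\rho$ is a cost that every policy pays.

**Theorem 5.1.** For all parameter values and every policy $\pi$,
$$\mathfrak{BR}_T(\pi)\gtrsim L\,\psi\Big(\frac T{N_{\rm eff}+\log K}\Big).$$

The second term comes from probability matching.

**Theorem 5.2.** In Regimes II and III, iTS satisfies $\mathfrak{BR}_T\gtrsim_K\psi(T\kappa)$.

The proofs are in Appendices G and H. We draw three consequences.

*Optimality.* In Regime I, the regret of iTS is within a factor depending only on $K$ of the Bayes-optimal regret, at every horizon. For all parameters, the leading term $L\log^2T$ of Theorem 4.5 is optimal up to a universal constant as $T\to\infty$.

*Deliberateness can hurt.* Let $N=\lambda^2=T\ge3$. For $\beta=1$ we are in Regime I, and $\mathfrak{BR}_T\asymp_K1$. For $\beta\ge\sqrt T\log T$ we are in Regime III, and $\mathfrak{BR}_T\asymp_K\log^2T$. Intuitively, a very deliberate expert reveals its favorite arm but not how close the decision was.

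*Imitation can beat iTS.* Appendix D shows that always playing $\hat A$ has regret $\lesssim_KTs^2$. In the second example above this is $O_K(1)$, so iTS loses a factor of order $\log^2T$.

## 6. Conclusions and Future Work

For iTS, demonstrations shorten the effective horizon from $T$ to $T\rho$. The factor $\rho$ combines an unavoidable statistical term with the probability that the expert overlooks the best arm.

Several questions remain open. We have not found the dependence on $\beta/\lambda$ in the window outside Regimes I–III. The constants in Theorem 4.9, unlike those in Theorems 4.5 and 5.1, may grow quickly with $K$. Our results also concern exact posterior sampling and do not cover the bootstrap approximation of Hao et al. (2023a).

## Appendix

We realize the online noise as one i.i.d. standard Gaussian sequence per arm, independent of $(\theta,\mathcal D_0)$. The $k$th online play of an arm uses the $k$th entry of its sequence. Let $\bar\eta_{a,k}$ be the average of the first $k$ entries. Ville's inequality for the martingale $\exp(hk\bar\eta_{a,k}-kh^2/2)$ gives, for $h>0$,
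$$\mathbb P(\exists k\ge n:\bar\eta_{a,k}>h)\le e^{-nh^2/2},\tag{3}$$
and the same holds for $-\bar\eta_{a,k}$. The offline noise is realized in the same way from separate sequences.

In Appendices D, E, F and H, the positive constants $c,C$ depend only on $K$ and may change from line to line.

### A. Proofs of Lemmas 4.2 and 4.3

**Lemma 4.2.** Exchanging $\theta$ and $\tilde\theta_t$ preserves their joint law. The exchange swaps the two summands of $G_t$ and sends $X_t$ to $G_t-X_t$. Hence
$$\mathbb E\Delta_{A_t}=\tfrac12\mathbb EG_t\le\mathbb E\big[G_t\mathbb 1\{X_t\ge G_t/2\}\big].$$
Substitute $G_t=2\int_0^\infty\mathbb 1\{u<G_t\le2u\}\,du$ and sum over $t$. ∎

**Lemma 4.3.** Let $\mathcal U$ be the informative set, and call $x$ *bad* if $\mathcal U$ does not fit $x$ at scale $u$. If neither $\theta$ nor $\tilde\theta_t$ is bad, then $A^*,A_t\in\mathcal U$ and $G_t\le u$. Since $(\tilde\theta_t,\mathcal D_t)$ has the law of $(\theta,\mathcal D_t)$, we get $g(u)\le2\varepsilon$. If $\varepsilon=0$ this gives $M(u)=0$, so assume $\varepsilon>0$.

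Put $E_t=\{u<G_t\le2u,\ X_t>u/2\}$ and $\gamma=u^2/32$. On $E_t$ we have $A_t\in S_u(\theta)$ and $A^*\in S_u(\tilde\theta_t)$.

Let $B,B'\subseteq\mathbb R^K$ be sets determined by $\mathcal D_0$. Let $w,v>0$ satisfy
$$\mathbb E\big[|S_u(\theta)|\mathbb 1\{\theta\in B\}\big]\le w,\qquad\mathbb P(\theta\in B')\le v.$$
We claim that
$$\sum_t\mathbb P(E_t,\ \theta\in B,\ \tilde\theta_t\in B')\le w+\frac w\gamma\Big(2+\log\Big(1+\frac{Tv\gamma}w\Big)\Big).\tag{4}$$

Fix an integer $n\ge1$. Let $k$ be the number of earlier online plays of $A_t$, and let $\hat\mu$ be their mean reward. Each counted round falls into one of three cases.

1. $k<n$. This happens at most $n$ times for each arm of $S_u(\theta)$, and contributes at most $wn$.
2. $k\ge n$ and $\hat\mu-\theta_{A_t}>u/4$. Each pair $(A_t,k)$ occurs at most once, so the contribution is at most $w\sum_{k\ge1}e^{-k\gamma}\le w/\gamma$.
3. $k\ge n$ and $\tilde\theta_{t,A_t}-\hat\mu>u/4$. This condition and $\tilde\theta_t\in B'$ depend only on $(\tilde\theta_t,\mathcal D_t)$. Their joint probability is unchanged if $\tilde\theta_t$ is replaced by $\theta$. The resulting event implies $\theta\in B'$ and $\bar\eta_{A^*,j}<-u/4$ for some $j\ge n$. By (3), the contribution is at most $Tve^{-n\gamma}$.

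Choosing $n=\lceil\gamma^{-1}\log(1+Tv\gamma/w)\rceil$ proves (4).

On $E_t$, at least one of $\theta,\tilde\theta_t$ is bad. For rounds in which $\tilde\theta_t$ is bad, apply (4) with $B=\mathbb R^K$, $B'$ the bad set, $w=m$ and $v=\varepsilon$.

For rounds in which $\theta$ is bad, let $B$ be the bad set and $B'=\{x:S_u(x)\ne\emptyset\}$. We may take $v=m$ and $w=\alpha m$, where $\alpha=\min\{1,K\varepsilon/m\}$. Then
$$\alpha\log(1+T\gamma/\alpha)\le\log(1+T\gamma\alpha)+2\alpha\log(1/\alpha)\le\log(1+KT\gamma\varepsilon/m)+1.$$
Adding the two bounds proves the lemma. ∎

### B. Proof of Theorem 4.5

Let $Y=\max_{j\ge2}\theta_j$. Gaussian integration by parts gives
$$K\,\mathbb E\varphi(Y)=\mathbb E\max_a\theta_a,\tag{5}$$
which is at most $\sqrt2L$. We also have $\mathbb P(Y>2L)\le1/K$ and $\varphi(Y-y)\le\varphi(Y)e^{yY}$. The expected number of suboptimal arms with gap in $dy$ is $K\,\mathbb E\varphi(Y-y)\,dy$, and for $y\ge0$,
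$$K\,\mathbb E\varphi(Y-y)\le\sqrt2Le^{2Ly}+\varphi(0)\le2Le^{2Ly}.\tag{6}$$
So (2) applies with $m(u)=\min\{K,e^{4Lu}-1\}$ and $\varepsilon(u)=\varepsilon$. Moreover, $G_t\le2\|\theta\|_\infty+2\|\tilde\theta_t\|_\infty$ implies
$$g(u)\le2Ke^{-u^2/32}.\tag{7}$$

If $T\varepsilon\le K$, then $g\le2\varepsilon$ and (7) give $\int Tg\lesssim T\varepsilon\sqrt{\log(K/\varepsilon)}$, which suffices.

Otherwise put $\ell=\log(T\varepsilon)\ge L^2$ and $u_1=\sqrt{32\log(KT)}$. The integral of $Tg$ over $u\le1/(T\varepsilon)$ and over $u\ge u_1$ is $O(1)$. Between these points, the term $m(u)$ contributes at most $Ku_1$. Since $m(u)\ge\min\{1,u\}$, the logarithm in (2) is $\lesssim\ell+\log(1+u)$. We bound the term containing it on three ranges.

- For $1/(T\varepsilon)\le u\le1/L$, we have $m(u)\lesssim Lu$, and the contribution is $\lesssim L\ell^2$.
- For $1/L\le u\le L/8$, we have $m(u)\le\sqrt K$, and the contribution is $\lesssim\sqrt KL\ell\lesssim K\ell/L$.
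- For $u\ge L/8$, we have $m(u)\le K$, and the contribution is $\lesssim K\ell/L$.

To finish, use $u_1\lesssim\sqrt{\log(K/\varepsilon)}+\ell/L$, together with $\ell\le L^2+\log(1+T\varepsilon/K)$ and $L^5\lesssim KL$. ∎

### C. Proof of Lemma 4.6

We may assume $\lambda\ge L$, since otherwise the claim is trivial. By a union bound and (6),
$$\mathbb P(a^*(\vartheta)\ne A^*)\le\int_0^\infty e^{-\lambda^2y^2/4}\,2Le^{2Ly}\,dy\lesssim L/\lambda.$$
It remains to bound $\mathbb P(\hat A\ne a^*(\vartheta))$. The vector $\vartheta$ is a standard Gaussian vector multiplied by a factor of at least one. That factor can be absorbed into $\beta$, so it suffices to treat $\vartheta=\theta$.

On $\{A^*=1\}$, put $\delta=\theta_1-Y$ and $W=\sum_{j\ge2}e^{\beta(\theta_j-Y)}\in[1,K]$. Then $1/\phi_1=1+We^{-\beta\delta}$. Let $\hat\phi_a=N_a/N$. An error requires
$$\|\hat\phi-\phi\|_2^2\ge\phi_1^2(1-e^{-\beta\delta})^2/2,$$
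whereas $\mathbb E[\|\hat\phi-\phi\|_2^2\mid\theta]\le(1-\phi_1^2)/N$. By Markov's inequality, the conditional error probability is at most
$$\frac{6W^2e^{-\beta\delta}}{N(1-e^{-\beta\delta})^2}\le\frac{6W^2}{N\beta^2\delta^2}.$$
Truncate this at one, integrate over $\delta>0$, and sum over the possible best arms. With $H=K\varphi(\max\{Y,0\})$, we get
$$\mathbb P(\hat A\ne A^*)\lesssim\frac{\mathbb E[HW]}{\beta\sqrt N}.$$

The Mills ratio bound $\varphi(y)\le(1+y)(1-\Phi(y))$ for $y\ge0$ gives $H\le(1+2L)K(1-\Phi(Y))+1$. As $1-\Phi(Y)$ is the minimum of $K-1$ uniform variables, $\mathbb EH^2\lesssim L^2$. Thus $\mathbb E[HW]\lesssim KL$ for every $\beta$.

Now let $\beta\ge4L$. On $\{0\le Y\le2L\}$,
$$\mathbb E[W\mid Y]=1+\frac{K-2}{\Phi(Y)}\int_0^\infty e^{-\beta y}\varphi(Y-y)\,dy\le1+\frac HL.$$
The event $\{Y<0\}$ contributes at most $K^22^{1-K}$ to $\mathbb E[HW]$, and $HW\le1$ on $\{Y>2L\}$. Hence $\mathbb E[HW]\lesssim L$. ∎

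### D. Proof of Lemma 4.7

Let $O=\{A^*\in\mathcal U_A\}$ and $V=2\|\xi\|_\infty$, so that $|\Delta_a(\vartheta)-\Delta_a|\le V$. We construct offline scores $\hat\theta_a$, equal to $-\infty$ outside $\mathcal U_A$. Their gaps $\hat\Delta_a=\max_b\hat\theta_b-\hat\theta_a$ will satisfy, for $a\ne A^*$ and $x>0$,
$$\mathbb P(O,\ \hat\Delta_a\le\Delta_a/8\mid\theta)\le C(\tau/\Delta_a)^3,\qquad\mathbb P(O,\ \hat\Delta_{A^*}>x\mid\theta)\le C(\tau/x)^3.\tag{8}$$

Given such scores, take $\mathcal U=\{a:\hat\Delta_a\le u/16\}$. This set can fail to fit $\theta$ in two ways. Either it contains an arm with $\Delta_a>u/2$, or else $\hat\Delta_{A^*}>u/16$ and some $a\ne A^*$ has $\hat\Delta_a=0$. By (8), the conditional probability of $O$ together with a failure is at most
$$C\sum_{a\ne A^*}\min\Big\{1,\frac{\tau^3}{\max\{u,\Delta_a\}^3}\Big\}.$$
Each $\Delta_a$ has density at most $\varphi(0)$ on $(0,\infty)$. Integrating gives the first claim of the lemma.

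**Scores from actions ($\tau=s$).** Let $\hat\theta_a=\beta^{-1}\log N_a$. Condition on $(\theta,\vartheta)$, fix an arm $a$, and put $d=\beta\Delta_a(\vartheta)$ and $\hat d=\beta\hat\Delta_a$. Then $e^{-d}=\phi_a/\max_b\phi_b$ and $e^{-\hat d}=\hat\phi_a/\max_b\hat\phi_b$. These ratios differ by at most $2K\|\hat\phi-\phi\|_\infty$, so Hoeffding's inequality gives
$$\mathbb P(|e^{-d}-e^{-\hat d}|\ge z)\le Ce^{-cNz^2}.\tag{9}$$

First, we show that $\mathbb P(\hat d\le d/4)\le C(\sqrt Nd)^{-3}$. For $d\le4\log(eK)$, this follows from (9) and $e^{-d/4}-e^{-d}\ge cd$. For larger $d$, the event requires $N_a\ge k:=\lceil Ne^{-d/4}/K\rceil$. Since $\phi_a\le e^{-d}$, its probability is at most
$$(eN\phi_a/k)^k\le e^{-dk/2}\le e^{-d/2}e^{1-k}\le Ce^{-d/2}k^{-3/2}\le CN^{-3/2}e^{-d/8}.$$

Second, we show that $\mathbb P(y<\hat d<\infty)\le C(\sqrt Ny)^{-3}$ whenever $y>0$ and $y\ge4d$. The event is empty unless $y<\log N$, and it implies $e^{-d}-e^{-\hat d}\ge e^{-y/4}-e^{-y}$. The right side is at least $cy$ for $y\le1$, and at least $cN^{-1/4}$ for $1<y<\log N$. In both cases (9) gives the bound.

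Finally, $V$ is independent of $\theta$ and $\mathbb P(V>x)\le C(\lambda x)^{-3}$. Apply the first estimate on $\{V\le\Delta_a/2\}$. Apply the second, with $a=A^*$ and $y=\beta x$, on $\{V\le x/4\}$. This proves (8).

For these scores, the first bound in (8) holds without the event $O$. Since $\hat\Delta_{\hat A}=0$, we obtain
$$\mathbb E\Delta_{\hat A}\le C\int_0^\infty y\min\{1,(s/y)^3\}\,dy\le Cs^2,$$
as used in Section 5.

**Scores from rewards ($\tau=r$).** For $a\in\mathcal U_A$, the mean offline reward is $\theta_a+\zeta_a/\sqrt{N_a}$. Here $\zeta$ is a standard Gaussian vector independent of $\theta$ and the counts. Let $\hat\theta_a$ be this mean minus $\sqrt N/N_a$. From $|\zeta_a|/\sqrt{N_a}\le\zeta_a^2/\sqrt N+\sqrt N/N_a$ we get
$$-\frac{\zeta_a^2}{\sqrt N}-\frac{2\sqrt N}{N_a}\le\hat\theta_a-\theta_a\le\frac{\zeta_a^2}{\sqrt N}.$$
On $O$, it follows that $\hat\Delta_{A^*}\le J$ and $\hat\Delta_a\ge\Delta_a-J$, where
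$$J=\frac{2\|\zeta\|_\infty^2}{\sqrt N}+\frac{2\sqrt N}{N_{A^*}}.$$

A binomial variable $B$ with parameters $N,p$ satisfies $\mathbb E[((B+1)(B+2)(B+3))^{-1}]\le(Np)^{-3}$. Also $\phi_{A^*}\ge e^{-\beta V}/K$ and $\mathbb Ee^{3\beta V}\le2Ke^{18\beta^2/\lambda^2}$. Therefore
$$\mathbb E[(1+N_{A^*})^{-3}\mid\theta]\le Ce^{18\beta^2/\lambda^2}N^{-3}.$$
This proves the bound on $q$. It also gives $\mathbb E[J^3\mathbb 1_O\mid\theta]\le Cr^3$, and (8) follows from Markov's inequality. ∎

### E. Proof of Lemma 4.8

**Step 1: an upper bound for missing the best arm.** For $x>0$,
$$F(x)\le\mathbb P(\xi_1-\xi_2<-x/2)+e^{-N\beta x/2}\lesssim(s/x)^3.$$
Hence $\kappa\lesssim s$ and $\int_1^\infty F\lesssim s^3$. We show that, if $s\le1$,
$$q\le\mathbb E\big[e^{\|\theta\|_\infty}\mathbb 1_{O^c}\big]\le C(\kappa+s^2).\tag{10}$$

The prior weighted by $e^{\|\theta\|_\infty}$ is at most $C$ times $\mathcal N(0,2I_K)$. Under this weighted measure, $\theta_a-\theta_b$ and $(\theta_a-\theta_b,\theta_a-\theta_j)$ therefore have bounded densities for distinct $a,b,j$.

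Given $\theta$ with $A^*=a$, the probability that $\mathcal U_A=\{b\}$ is at most $F(\theta_a-\theta_b)$. So the outcomes in $O^c$ with only one demonstrated arm contribute at most $C\int_0^\infty F\le C(\kappa+s^3)$.

In the other outcomes of $O^c$, we have $N\ge2$ and two suboptimal arms $b,j$ are demonstrated. Given $(\theta,\xi)$, the events $O^c$, $\{b\in\mathcal U_A\}$ and $\{j\in\mathcal U_A\}$ have probabilities at most
$$h:=\exp(-Ne^{-\beta V}/K),\qquad\min\{1,Ne^{\beta(V-\Delta_b)}\},\qquad\min\{1,Ne^{\beta(V-\Delta_j)}\}.$$
Bound the probability of their intersection by the geometric mean of these three numbers, and integrate over the two gaps. The contribution is at most
$$C\,\mathbb E\big[h^{1/3}(V+\beta^{-1}\log N)^2\big].$$
If $\beta V\ge\frac12\log N$, the quantity inside the expectation is at most $9V^2$. Otherwise $h\le e^{-\sqrt N/K}$, and it is at most $C/(N\beta^2)$. This proves (10).

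**Step 2: a lower bound.** In Regimes II and III we have $\beta(1+1/\lambda)\ge\log N$. Let $\mathcal R=[0,1]\times[-3,-2]^{K-2}$. We claim that
$$\mathbb P(\mathcal U_A=\{2\}\mid\theta)\ge cF(\theta_1-\theta_2)\quad\text{if }(\theta_2,\dots,\theta_K)\in\mathcal R\text{ and }|\theta_1-\theta_2|\le1.\tag{11}$$
Consider the event that $Z_1+Z_2\ge0$ and $Z_j\le-1$ for all $j\ge3$. It has probability at least $c$ and is independent of $Z_1-Z_2$. On it, $\vartheta_j\le\max\{\vartheta_1,\vartheta_2\}-1-1/\lambda$ for $j\ge3$. Hence $(\phi_1+\phi_2)^{-1}\le1+K/N$, and
$$\phi_2^N\ge e^{-K}\big(1+e^{\beta(\vartheta_1-\vartheta_2)}\big)^{-N}.$$
Taking expectations proves (11). Integrating (11) over $0<\theta_1-\theta_2\le1$ gives $q\ge c\kappa$.

**Step 3: the table.** In Regime I, $N_{\rm eff}\le2N^2$, and Lemma 4.7 gives $q\le CN^{-3}$. In Regime II, $s\le1$ and $s^2\le2/N_{\rm eff}$, so Steps 1 and 2 apply.

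In Regime III, $s=1/\lambda$ and $e^{-\beta/\lambda}\le1/N$. Restricting the expectation that defines $F$ to $\{Z_1-Z_2\le-2\}$ shows that
$$F(x)\gtrsim1\qquad\text{for all }x\le1/\lambda.\tag{12}$$
Together with $\kappa\lesssim\min\{1,s\}$, this gives $\kappa\asymp1/(1+\lambda)$. Step 2 gives $q\ge c\kappa$. The reverse bound $q\le C\kappa$ is trivial for $\lambda<1$ and follows from (10) for $\lambda\ge1$. Finally, $1/N_{\rm eff}\le1/(1+\lambda^2)\le C\kappa$.

**Step 4: the location of the posterior.** We turn to the tail bound in Regimes II and III. If $s>1$, we are in Regime III with $\rho\ge c$, and (7) suffices. So assume $s\le1$. Then $\kappa+s^2\le C\rho$ and $\beta\ge\max\{1,\log N\}$.

Let $k_a$ be the number of rewards of arm $a$ in $\mathcal D_t$, and let $\mu_a$ be their sum divided by $1+k_a$. The posterior density of $(\theta,Z)$ is proportional to $e^{-U}$, where
$$U=\tfrac12\sum_a(1+k_a)(\theta_a-\mu_a)^2+\tfrac12\|Z\|_2^2-\sum_aN_a\log\phi_a(\theta+Z/\lambda).$$
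This function is 1-strongly convex. Let $(\theta^\circ,Z^\circ)$ be its minimizer, and put $\vartheta^\circ=\theta^\circ+Z^\circ/\lambda$ and $f_a=\beta(N_a-N\phi_a(\vartheta^\circ))$. Then $\sum_af_a=0$, and stationarity gives
$$\theta_a^\circ-\mu_a=\frac{f_a}{1+k_a},\qquad\vartheta_a^\circ-\theta_a^\circ=\frac{f_a}{\lambda^2}.$$

We claim that $\|\theta^\circ\|_\infty\le\|\mu\|_\infty+K$. If all $f_a\ge-1$, then all $|f_a|\le K$ and the claim is clear. Otherwise, take any $b$ with $f_b<-1$ and any $a$ with $f_a>0$. Then $\phi_b(\vartheta^\circ)>1/(\beta N)$, so $\vartheta_a^\circ-\vartheta_b^\circ\le\beta^{-1}\log(\beta N)\le2$. Consequently,
$$\mu_a\le\theta_a^\circ\le\vartheta_a^\circ\le\vartheta_b^\circ+2\le\theta_b^\circ+2\le\mu_b+2.$$
This controls all such coordinates $a$ and $b$. Every other coordinate has $f_j\in[-1,0]$, so the claim holds.

By strong convexity, $U$ minus half the squared distance to the minimizer is nondecreasing along every ray from the minimizer. In polar coordinates, the posterior distance to the minimizer is therefore stochastically dominated by a $\chi_{2K}$ variable. Hence
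$$\mathbb E\big[e^{\|\tilde\theta_t\|_\infty}\mid\mathcal D_t,\theta\big]\le Ce^{\|\mu\|_\infty}.$$
Next, $\|\mu\|_\infty\le\|\theta\|_\infty+\Xi$, where $\Xi$ is the supremum of the absolute running averages of all offline and online noise sequences. The variable $\Xi$ is independent of $\theta$ and the offline actions, and $\mathbb Ee^\Xi\le C$ by (3). With (10), we conclude that
$$\mathbb E\big[(e^{\|\theta\|_\infty}+e^{\|\tilde\theta_t\|_\infty})\mathbb 1_{O^c}\big]\le C\rho.\tag{13}$$

**Step 5: the tail of $G_t$.** Let $\mathcal U$ be the set from Lemma 4.7 at scale 1 with $\tau=s$. If $G_t>u\ge1$, then $\mathcal U$ fails to fit $\theta$ or $\tilde\theta_t$. By symmetry,
$$\mathbb P(G_t>u)\le2\,\mathbb P(O^c,\ G_t>u)+2\,\mathbb P(O,\ \mathcal U\text{ does not fit }\theta,\ G_t>u).$$
The event $G_t>u$ forces one of the two sup norms in (13) to exceed $u/4$. So the first term is at most $C\rho e^{-u/4}$. By Lemma 4.7 and (7), the second is at most $C\min\{s^3,e^{-u}\}\le Cs^2e^{-u/3}$. ∎

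### F. Proof of Theorem 4.9

The lower bounds follow from Theorems 5.1 and 5.2, the table, and the subadditivity of $\psi$. Outside the three regimes we use $N_{\rm eff}\le2N$.

For the upper bounds, suppose that $\tau\le1$ and $\varrho\ge c\tau^2$, and that we may take
$$\varepsilon(u)\le C\varrho+C\tau\min\{1,\tau^2/u^2\},\qquad g(u)\le C\varrho e^{-u/4}\quad(u\ge1).\tag{14}$$
We show that $\mathfrak{BR}_T\le C\psi(T\varrho)$. Apply (2) with $m(u)=K\min\{1,u\}$.

For $u\le1$, the integrand is at most $Cu^{-1}\log(1+Tu\varepsilon(u))$. To see this, use $g\le2\varepsilon$ when $Tu\varepsilon(u)\le1$, and the second entry of the minimum otherwise. This range therefore contributes at most
$$C\int_0^1\log(1+T\varrho u)\frac{du}u+C\int_0^\infty\log\Big(1+T\tau^2\min\Big\{\frac u\tau,\frac\tau u\Big\}\Big)\frac{du}u=C\psi(T\varrho)+2C\psi(T\tau^2).$$
For $u\ge1$, we have $\varepsilon(u)\le C\varrho$, so the integrand is at most $C\min\{T\varrho e^{-u/4},\log(e+T\varrho)\}$. Its integral is at most $C\min\{T\varrho,\log^2(e+T\varrho)\}$. This proves the assertion.

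By (7), the choice $\tau=\varrho=1$ always satisfies (14), so $\mathfrak{BR}_T\le C\psi(T)$. This handles $\tau>1$ in each of the following cases. For $\tau\le1$, we argue as follows.

- **Regimes II and III.** Take $\tau=s$ and $\varrho=\rho$. Then (14) follows from Lemmas 4.7 and 4.8.
- **Regime I.** Take $\tau=\min\{s,r\}$ and $\varrho=\tau^2\asymp1/N_{\rm eff}$. Since $N_{\rm eff}\le2N^2$, we have $q\le CN^{-3}\le C\tau^3$. Lemma 4.7 gives the first part of (14). For $u\ge1$, that lemma and (7) give $g(u)\le C\min\{\tau^3,e^{-u}\}\le C\tau^2e^{-u/3}$.
- **Remaining parameters.** Take $\tau=r$ and $\varrho=r^2$. Lemma 4.7 gives $q\le Cr^3$, and the argument for Regime I applies. ∎

### G. Proof of Theorem 5.1

Constants in this proof are universal. Fix an arm $a$ and the other coordinates of $\theta$, and let $Y$ be their maximum. Let $\mathbb P_\pm$ be the law of the data when $\theta_a=Y\pm u$, and let $n_a$ be the number of online plays of $a$. Then
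$$\mathrm{KL}(\mathbb P_-\|\mathbb P_+)\le2u^2(N_{\rm eff}+\mathbb E_-n_a).\tag{15}$$
Indeed, by the chain rule, the rewards contribute at most $2u^2(N+\mathbb E_-n_a)$. The offline actions contribute at most $2u^2\lambda^2$, by data processing through $\vartheta$. They also contribute at most $N\beta^2u^2/2$. For this second bound, condition on $\xi$ and note that shifting one softmax logit by $\delta$ gives divergence at most $\delta^2/8$.

Let $u\le u_0:=(N_{\rm eff}+L^2)^{-1/2}$ and put $z=u^2(\mathbb E_-n_a+\mathbb E_+[T-n_a])$. The Bretagnolle–Huber inequality states that $P(E)+Q(E^c)\ge\frac12e^{-\mathrm{KL}(P\|Q)}$ (Lattimore and Szepesvári, 2020, Theorem 14.2). Applied to $E=\{n_a\ge T/2\}$ with (15), it gives $z\ge\frac14Tu^2e^{-2-2z}$. Since $e^{3z}\ge1+ze^{2z}$,
$$z\ge\tfrac13\log(1+cTu^2).$$

Given $\theta$, the regret equals $\sum_a\Delta_a\mathbb E[n_a\mid\theta]$. It is also at least the smallest positive gap times $\mathbb E[T-n_{A^*}\mid\theta]$. Adding these two expressions and integrating over the prior gives
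$$2\,\mathfrak{BR}_T(\pi)\ge\frac K3\int_0^{u_0}\mathbb E\big[\min_\pm\varphi(Y\pm u)\big]\log(1+cTu^2)\,\frac{du}u.$$
Let $C_0$ be a large universal constant. For $u\le1/L$ and $|Y|\le C_0L$, the minimum is at least $c\varphi(Y)$. By (5) and $\mathbb E\max_a\theta_a\gtrsim L$,
$$K\,\mathbb E\big[\varphi(Y)\mathbb 1\{|Y|\le C_0L\}\big]\ge\mathbb E\max_a\theta_a-K^{1-C_0^2/2}\gtrsim L.$$
The remaining integral equals $\frac12\psi(cTu_0^2)$. ∎

### H. Proof of Theorem 5.2

For $x\in[-1,1]$, define a law $\mathbb P_x$ as follows. Draw $(\theta_2,\dots,\theta_K)$ uniformly from $\mathcal R$ and set $\theta_1=\theta_2+x$. Force all demonstrations to be arm 2, generate rewards as usual, and run iTS with its original posterior rule. By (11), as measures on $\theta$ and the data,
$$\mathbb P\ge c\int_{-1}^1F(x)\,\mathbb P_x\,dx.\tag{16}$$

Fix $u\in(0,1]$. Let $\mathbb Q$ be the mixture of $\mathbb P_x$ over $x\in(0,u)$, with weights proportional to $F(x)$. As $F$ is decreasing, $\int_0^uF\ge u\kappa$, and so $\mathbb P\ge cu\kappa\,\mathbb Q$.

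Let $p_t=\mathbb P(A^*=1\mid\mathcal D_t)$ be the probability with which iTS plays arm 1. We control its reciprocal, in the spirit of the martingale argument of Liu and Li (2016). We have $\mathbb E[\mathbb 1\{A^*=1\}/p_t]=1$, and $A^*=1$ under $\mathbb Q$. Therefore
$$\mathbb E_{\mathbb Q}[1/p_t]\le\frac C{u\kappa}.$$

Let $n=\sum_t\mathbb E_{-u}p_t$ be the expected number of plays of arm 1 under $\mathbb P_{-u}$. For $0<x<u$, the data laws under $\mathbb P_{-u}$ and $\mathbb P_x$ differ only through the online rewards of arm 1. Their divergence is thus at most $2u^2n$. By convexity, the same bound holds with $\mathbb Q$ in place of $\mathbb P_x$.

Apply the Donsker–Varadhan inequality $\mathbb E_Pf\le\mathrm{KL}(P\|Q)+\log\mathbb E_Qe^f$ to these data laws with $f=\log(1/p_t)$. Jensen's inequality then gives
$$\mathbb E_{-u}p_t\ge\exp\big(-\mathbb E_{-u}\log(1/p_t)\big)\ge cu\kappa\,e^{-2u^2n}.$$
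Summing over $t$ shows that $z=u^2n$ satisfies $ze^{2z}\ge cT\kappa u^3$. Hence $z\ge\frac13\log(1+cT\kappa u^3)$. Arm 1 has gap $u$ under $\mathbb P_{-u}$, so (16) yields
$$\mathfrak{BR}_T\ge c\int_0^1F(-u)\log(1+cT\kappa u^3)\,\frac{du}u.\tag{17}$$

In Regime III, (12) gives $F(-u)\ge c$, and the theorem follows.

In Regime II, we have $\beta\ge1$ and $N\le\beta^2$. For $u\ge\beta^{-1/2}$,
$$F(-u)\ge\tfrac12\exp(-Ne^{-\beta u})\ge\tfrac12\exp(-\beta^2e^{-\sqrt\beta})\ge c.$$
Put $x=cT\kappa$, with the constant inside the logarithm in (17), and $\delta=\beta^{-3/2}$. By (17) and the convexity of $y\mapsto\psi(e^y)$,
$$\mathfrak{BR}_T\ge c\big[\psi(x)-\psi(x\delta)\big]\ge\frac c3\big[\psi(x)-\psi(x\delta^3)\big].$$
Since $\kappa\le1$ and $N_{\rm eff}\le2\beta^4$, we have $x\delta^3\le CT/N_{\rm eff}$. Theorem 5.1 therefore gives $\psi(x\delta^3)\le C\,\mathfrak{BR}_T$. It follows that $\psi(x)\le C\,\mathfrak{BR}_T$. ∎
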